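# The Minimax Regret of Every Succinct Stochastic Bandit with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax lower bounds for linear bandits with a succinct parameter are known for a few structures, and beyond entry-sparse vectors they fall polynomially short of the upper bounds. We determine the minimax regret for every compact parameter set in a Hilbert ball, when the action set may change in response to the past. Up to powers of $\log n$ and an additive $\sqrt n$, the regret over $n$ rounds is $n\varepsilon$, where $\varepsilon$ solves $n\varepsilon^2=\max_j (j+1)H_j(\varepsilon)$. Here $H_j$ is the metric entropy that remains after the best $j$-dimensional subspace is factored out. We deduce matching upper and lower bounds for group-sparse matrices, low-rank matrices, tensors, arbitrary combinatorial families of supports, and Besov classes of functions.

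## 1 Introduction

In a stochastic linear bandit, an agent repeatedly selects an action $A_t$ and observes a noisy reward with mean $\langle A_t,\theta\rangle$. The parameter $\theta$ is unknown but lies in a known set $\Theta$. In high-dimensional applications, $\Theta$ encodes a succinct structure, such as few non-zero entries, few non-zero rows, or low rank. The basic question is how much regret such a structure saves.

Zeng and Honorio [22] proposed a general succinctness model and a common lower bound construction for these three examples. They left tensors, combinatorial objects and function bases as future directions. On the algorithmic side, the general guarantee is of order $\sqrt{\text{dimension}\times\text{entropy}\times n}$, and it holds even when the available actions change from round to round [1, 16, 17].

We answer the question for all structures at once, in the setting with changing action sets. Write $\mathbb B$ for the unit ball, and let $H_j(\varepsilon)$ be the least value of $\log|F|$ such that $\Theta\subseteq L+F+\varepsilon\mathbb B$ for some subspace $L$ of dimension at most $j$. The minimax regret per round is the solution of

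$$n\varepsilon^2=\max_{j\ge0}\,(j+1)H_j(\varepsilon).\tag{1}$$

This is a bandit counterpart of the equation $n\varepsilon^2=H_0(\varepsilon)$ that determines minimax estimation rates [21]. It shows that the product of dimension and entropy is optimal for structures with enough symmetry, and can be polynomially too large for others.

**Table 1:** Regret with changing action sets, up to logarithms and for long enough horizons. Section 4 gives the exact ranges. The prior lower bounds use fixed action sets.

| Structure | Dimension × entropy | Prior lower bound | Minimax regret |
|---|---|---|---|
| Entry-sparse vector | $\sqrt{sdn}$ | $\sqrt{sdn}$ [14] | $\sqrt{sdn}$ |
| Group-sparse matrix | $d_2\sqrt{sd_1n}$ | $\sqrt{sd_1d_2n}$ [22], $sd_2\sqrt n$ [2] | $d_2\sqrt{sd_1n}$ |
| Rank-$s$, $d\times d$ matrix | $\sqrt{sd^3n}$ | $sd\sqrt n$ [16] | $\sqrt{sd^3n}$ |
| Order-$m$ tensor | $\sqrt{sd^{m+1}n}$ | – | $\sqrt{sd^{m+1}n}$ |
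| $k$ free entries plus $s$ others | $\sqrt{(k+s)dn}$ | $\sqrt{(k^2+sd)n}$ [2, 14] | $\sqrt{(k^2+sd)n}$ |
| Besov body, regret $n^{\frac{\zeta+1}{\zeta+2}}$ | $\zeta=\frac1\alpha+\frac1\beta$ | – | $\zeta=\max(\frac2\alpha,\frac1\beta)$ |

**Related Work.** For fixed action sets, lower bounds based on an information-regret trade-off appear in [8, 9, 22]. Johnson et al. [12] give upper bounds for norm-structured parameters through Gaussian widths. For low-rank matrices, Lu et al. [16] prove the upper bound $\sqrt{sd^3n}$ and the lower bound $sd\sqrt n$, and [10] gives bounds that depend on the action set. The decision-estimation coefficient [7] applies to every model class. However, its upper and lower bounds differ by an entropy factor, which is polynomial in the dimension for most rows of Table 1. Lattimore [13] and Jin [11] show, for unstructured parameters, that adaptively chosen covariates and action sets make learning harder.

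Our proofs borrow several ideas. The upper bound uses the information ratio [18], compressed learning targets [3], and the conversion of Bayesian bounds into policies [15, 20]. The lower bound uses outlier removal [4], and it freezes selected posterior statistics by restricting the directions of observation, as in stochastic localization [5]. To our knowledge, the quantity in (1) and the two general bounds in terms of it are new.

**Contributions.** Section 3.1 states the characterization. Section 3.2 builds a hard environment from an arbitrary $\Theta$, so no construction has to be supplied for each structure. Section 3.3 gives a matching policy, and Section 4 derives Table 1. The upper bound also holds for fixed action sets. The lower bound needs the sets to change, so it does not settle the fixed-set problem studied in [22].

## 2 Preliminaries

This section fixes the model and records three standard tools.

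### 2.1 Problem setting

**Vector Space.** Let $\mathbb V$ be a real separable Hilbert space with closed unit ball $\mathbb B$. The parameter set $\Theta\subseteq\mathbb B$ is non-empty and compact. The action domain $\mathcal X\subseteq\mathbb V$ is bounded, with $|\langle X,\theta\rangle|\le1$ on $\mathcal X\times\Theta$. All subspaces below are linear and finite-dimensional.

**Stochastic Linear Bandit.** An environment $\mathcal E$ maps the past actions and rewards to a non-empty finite set $\mathcal A_t\subseteq\mathcal X$. The agent sees $\mathcal A_t$, draws $A_t\in\mathcal A_t$ from its policy $\pi$, and receives $y_t=\langle A_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. The minimax regret is

$$R_n^*(\mathcal X,\Theta):=\inf_\pi\sup_{\mathcal E,\ \theta\in\Theta}\ \mathbb E_\theta\sum_{t=1}^n\max_{X\in\mathcal A_t}\langle X-A_t,\theta\rangle .$$

Since $\Theta$ is compact, an infinite action set can be replaced by a finite subset at arbitrarily small cost.

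**Notation.** We set $\ell:=100\log(en)$ and write $|\nu|$ for the total mass of a measure. The relation $a\approx b$ means that $a$ and $b$ agree up to a factor polylogarithmic in $n$ and, when it is finite, the dimension.

### 2.2 Techniques

**Likelihood Ratios.** Let $r(x,y):=\exp(xy-x^2/2)$. For $y\sim\mathcal N(0,1)$,

$$\mathbb E\,r(x,y)=1,\qquad \mathbb E[r(x,y)\log r(x,y)]=x^2/2,\qquad \mathbb E[r(x,y)r(x',y)]=e^{xx'}.\tag{2}$$

Let $\mathbb E_0$ denote expectation under the parameter $0$, and put $\Lambda_t(\theta):=\prod_{u<t}r(\langle A_u,\theta\rangle,y_u)$. Then $\mathbb E_\theta Y=\mathbb E_0[\Lambda_t(\theta)Y]$ for every bounded $Y$ determined before $y_t$ is observed.

**Minimax Theorem [6].** Let $\Omega$ be a compact metric space, and let $G(\cdot,\theta)$ be continuous on $\Omega$ for each $\theta$. Then $\min_p\sup_\rho\mathbb E\,G=\sup_\rho\min_p\mathbb E\,G$. Here $p$ ranges over distributions on $\Omega$, $\rho$ ranges over finitely supported distributions of $\theta$, and the expectation is under $p\times\rho$.

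**Matrix Chernoff Bound [19].** Let $M$ be a sum of independent random orthogonal projections on $\mathbb R^D$ with $\mathbb EM\succeq aI$. Then $M\succeq\frac a2I$ with probability at least $1-De^{-a/8}$.

## 3 Main results

We define the complexity of a parameter set and then prove the two bounds that identify it with regret.

### 3.1 Complexity of a succinct structure

**Definition 3.1 (residual entropy).** For $j\ge0$ and $\varepsilon>0$, let

$$H_j(\varepsilon):=\min\{\log|F| : F\subseteq\mathbb V,\ \Theta\subseteq L+F+\varepsilon\mathbb B,\ \dim L\le j\}.$$

**Definition 3.2 (critical radius).** Let $\Gamma(\varepsilon):=\max_{j\ge0}(j+1)H_j(\varepsilon)$ and $\varepsilon_n:=\sup\{\varepsilon>0:\Gamma(\varepsilon)\ge n\varepsilon^2\}$, with $\sup\emptyset=0$.

*Remark.* By compactness, $H_j(\varepsilon)$ is finite and vanishes for large $j$. The function $\Gamma$ is non-increasing and vanishes for $\varepsilon\ge1$. It is monotone in $\Theta$. It does not depend on the ambient space, because $L$ and $F$ can be projected onto the closed span of $\Theta$.

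**Theorem 3.1.** *For every non-empty compact $\Theta\subseteq\mathbb B$ and every $n\ge1$,*

$$\ell^{-7}n\varepsilon_n-\sqrt n\ \le\ R_n^*(\mathbb B,\Theta)\ \le\ \ell\,n\varepsilon_n .$$

*If $\Theta=-\Theta$, the term $-\sqrt n$ can be dropped.*

*Remark.* Some additive term is needed in general. If $\Theta$ is a segment of a ray, all parameters share an optimal action and the regret is zero.

### 3.2 General minimax lower bound

The lower bound needs a prior that stays high-dimensional after the agent has learned a little about it.

**Assumption 3.2.** Let $n^{-1/2}\le\varepsilon\le1$. There are finitely many points $\theta_i\in\Theta$, a distribution $\mu$ on their indices, a partition of the indices into groups $\mathcal G_1,\dots,\mathcal G_N$ of masses $w_c:=\mu(\mathcal G_c)$, an integer $J\ge1$ and a real $h\ge1$ with the following properties.

1. $n\varepsilon^2\le\ell^5Jh$, $\ N\le J/\ell^4$, and $w_c\ge h/J$ for all $c$.
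2. All $\theta_i$ lie within distance $\varepsilon$ of one $J$-dimensional subspace.
3. Let $\nu$ be any measure with $\nu_i\le e^h\mu_i$ for all $i$ and $\nu(\mathcal G_c)\le2w_c$ for all $c$. Then every subspace $W$ with $\dim W\le J/\ell^3$ satisfies $\nu\{i:\operatorname{dist}(\theta_i,W)\le\varepsilon/\ell\}\le1/10$.

Such a prior exists below the critical radius for every $\Theta$, as we prove in Appendix A.

**Lemma 3.3.** *If $\Gamma(\varepsilon)\ge n\varepsilon^2\ge\ell^9$, then Assumption 3.2 holds.*

**Theorem 3.4.** *Under Assumption 3.2, there is one environment with actions in $\mathbb B$ in which every policy has regret at least $n\varepsilon/\ell^7$, on average over $\mu$.*

*Proof.* We work in a subspace containing all $\theta_i$ and the subspace of item 2. Put $v:=\varepsilon^2/J$.

**Step 1: Parameters in consideration.** At the start of round $t$, give index $i$ the weight $\mu_i\Lambda_t(\theta_i)$. All indices are initially alive. Let $S$ denote the weighted sum of $\theta_i\theta_i^\top$ over the live indices. Before offering actions, the environment permanently deletes, in this order:

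- **(a)** every index with $\Lambda_t(\theta_i)>e^h$;
- **(b)** every group $\mathcal G_c$ whose live weight exceeds $2w_c$;
- **(c)** indices with $\theta_i^\top(vI+S)^{-1}\theta_i>\ell J$, one at a time and recomputing $S$, until there are none.

Let $\nu_t$ be the resulting live weights and $S_t$ the resulting operator. Put $m_{t,c}:=\sum_{i\in\mathcal G_c}\nu_{t,i}\theta_i$. By (a) and (b), item 3 applies to $\nu_t$, and $|\nu_t|\le2$.

**Step 2: Construction of the action set.** Let $K_t:=(I+S_t/v)^{-1/2}$. Let $P_t$ project onto the orthogonal complement of $K_tm_{t,1},\dots,K_tm_{t,N}$, and put $z_{t,i}:=P_tK_t\theta_i$. Define

$$\mathcal A_t:=\{0\}\cup\{\ell^{-3}K_tz_{t,i}/\|z_{t,i}\| : z_{t,i}\ne0\}\subseteq\mathbb B .$$

This set depends only on the past actions and rewards. Since $K_tS_tK_t\preceq vI$, every $X\in\mathcal A_t$ satisfies

$$\langle X,m_{t,c}\rangle=0\ \text{ for all }c,\qquad X^\top S_tX\le\ell^{-6}v.\tag{3}$$

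**Step 3: Most of the weight survives.** The first condition in (3) hides the group of the true parameter. The second limits what can be learned inside a group. Appendix B turns these facts into the following statement.

**Claim 3.5.** *$\mathbb E_0|\nu_t|\ge7/10$ for every $t\le n$.*

**Step 4: Good actions remain available.** Let $\sigma_1,\sigma_2,\dots$ be the eigenvalues of $S_t$, and let $W$ be the span of the eigenvectors with eigenvalue at least $v$. Then

$$\operatorname{tr}(K_tS_tK_t)=\sum_a\frac{v\sigma_a}{v+\sigma_a}\ \ge\ \frac v2\dim W+\frac12\sum_i\nu_{t,i}\operatorname{dist}(\theta_i,W)^2 .$$

If $\dim W>J/\ell^3$, the first term is at least $\varepsilon^2/(2\ell^3)$. Otherwise, item 3 makes the second term at least $(|\nu_t|-\frac1{10})\varepsilon^2/(2\ell^2)$. As $|\nu_t|\le2$ and the trace is non-negative, the trace is at least $(|\nu_t|-\frac1{10})\varepsilon^2/(4\ell^3)$ in both cases.

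The projection $P_t$ removes at most $Nv\le\varepsilon^2/\ell^4$ from this trace. By Claim 3.5 and $\ell\ge100$,

$$\mathbb E_0\sum_i\nu_{t,i}\|z_{t,i}\|^2\ \ge\ \frac{0.15\,\varepsilon^2}{\ell^3}-\frac{\varepsilon^2}{\ell^4}\ \ge\ \frac{\varepsilon^2}{10\ell^3}.$$

Rule (c) gives $\|z_{t,i}\|^2\le v\ell J=\ell\varepsilon^2$ for live indices. Also $\max_{X\in\mathcal A_t}\langle X,\theta_i\rangle\ge\ell^{-3}\|z_{t,i}\|$. Hence

$$\mathbb E_0\sum_i\nu_{t,i}\max_{X\in\mathcal A_t}\langle X,\theta_i\rangle\ \ge\ \frac{\ell^{-3}}{\sqrt\ell\,\varepsilon}\cdot\frac{\varepsilon^2}{10\ell^3}\ \ge\ \frac{\varepsilon}{\ell^7}.\tag{4}$$

**Step 5: Change of measure.** The $\mu$-average regret in round $t$ equals

$$\mathbb E_0\sum_i\mu_i\Lambda_t(\theta_i)\max_{X\in\mathcal A_t}\langle X-A_t,\theta_i\rangle .$$

Every summand is non-negative, so we may drop the deleted indices. By (3), $\sum_i\nu_{t,i}\langle A_t,\theta_i\rangle=0$ whichever action is played. What remains is the left side of (4). Summing over $t$ proves the theorem. ∎

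### 3.3 General minimax upper bound

The policy tracks a chain of increasingly coarse descriptions of $\theta$. Information about a fine description is charged only for a small number of dimensions.

**Theorem 3.6.** *Suppose $\mathcal X\subseteq\varrho\mathbb B$. For every $\varepsilon>0$, with $\Gamma:=\Gamma(\varepsilon)$,*

$$R_n^*(\mathcal X,\Theta)\le\big(3+\log_2(1+\Gamma)\big)\big(n\varrho\varepsilon+4\sqrt{n\Gamma}\big).$$

*Proof.* **Step 1: A chain of labels.** Let $U\ge0$ be the least integer with $2^U\log2>\Gamma$, so that $U+1\le3+\log_2(1+\Gamma)$. For $0\le u\le U$, choose $L_u$ and $F_u$ attaining $H_{2^u-1}(\varepsilon)$. Then $L_0=\{0\}$, $\dim L_u<2^u$ and $\log|F_u|\le2^{-u}\Gamma$. In particular $|F_U|=1$.

For each $\theta$, fix $f_u(\theta)\in F_u$ with $\theta\in L_u+f_u(\theta)+\varepsilon\mathbb B$. The label $Z_u(\theta):=(f_u(\theta),\dots,f_U(\theta))$ takes values in a set $\mathcal Z_u$ with $\log|\mathcal Z_u|\le2^{1-u}\Gamma$.

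**Step 2: A one-round game.** For each $u<U$, the policy keeps a distribution $q_u$ on $\mathcal Z_u$, initially uniform. A move $\omega$ consists of an action $A\in\mathcal A_t$, a number $b\in[-1,1]$ and functions $\xi_u:\mathcal Z_u\to[-1,1]$. After observing $y$, the policy replaces $q_u$ by

$$q_u^+(z)\propto q_u(z)\exp\big(\xi_u(z)(y-b)-\xi_u(z)^2\big).$$

Put $\gamma_u:=2^u\sqrt{n/\Gamma}$ for $u<U$. With $y\sim\mathcal N(\langle A,\theta\rangle,1)$, define

$$G(\omega,\theta):=\max_{X\in\mathcal A_t}\langle X-A,\theta\rangle-\sum_{u<U}\gamma_u\,\mathbb E_y\log\frac{q_u^+(Z_u(\theta))}{q_u(Z_u(\theta))}.$$

We show that, for any $\mathcal A_t$ and any positive $q_u$, some distribution $p$ over moves satisfies

$$\sup_{\theta\in\Theta}\mathbb E_pG(\omega,\theta)\le(U+1)\varrho\varepsilon+2U\sqrt{\Gamma/n}.\tag{5}$$

The moves form a compact set on which $G(\cdot,\theta)$ is continuous. By the minimax theorem, it suffices to reach this value on average when $\theta$ has a given finitely supported distribution $\rho$.

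**Step 3: Regret across the chain.** Let $X^*$ be an optimal action for $\theta\sim\rho$, and let $A$ be an independent copy of $X^*$. Put $M_u:=\mathbb E[\theta\mid Z_u]$ and $\delta_u:=M_u-M_{u+1}$. Since $M_U=\mathbb E\theta$,

$$\mathbb E\langle X^*-A,\theta\rangle=\mathbb E\langle X^*,\theta-M_0\rangle+\sum_{u<U}\mathbb E\langle X^*,\delta_u\rangle .$$

The first term is at most $\varrho\varepsilon$, because $\mathbb E\|\theta-M_0\|^2\le\mathbb E\|\theta-f_0(\theta)\|^2\le\varepsilon^2$.

Fix $u<U$ and let $\Pi$ project onto the orthogonal complement of $L_{u+1}$. Since $Z_{u+1}$ is a function of $Z_u$ and determines $f_{u+1}$,

$$\mathbb E\|\Pi\delta_u\|^2\le\mathbb E\|\Pi(\theta-M_{u+1})\|^2\le\mathbb E\|\Pi(\theta-f_{u+1}(\theta))\|^2\le\varepsilon^2 .$$

Let $\Sigma:=\mathbb E\,\delta_u\delta_u^\top$. Let $P$ project onto its $2^{u+1}$ leading eigenvectors, or onto its range if that is smaller. Leading eigenspaces minimize the mean squared residual, so $\mathbb E\|\delta_u-P\delta_u\|^2\le\varepsilon^2$. Cauchy–Schwarz, with the inverse taken on the range of $\Sigma$, gives

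$$\mathbb E\langle X^*,\delta_u\rangle\le\varrho\varepsilon+\sqrt{\mathbb E\|\Sigma^{-1/2}P\delta_u\|^2\ \mathbb E\|\Sigma^{1/2}X^*\|^2}\le\varrho\varepsilon+\sqrt{2^{u+1}x_u},\tag{6}$$

where $x_u:=\mathbb E\langle A,\delta_u\rangle^2$.

**Step 4: Information across the chain.** Complete the move with

$$b:=\langle A,M_U\rangle,\qquad \xi_u(z):=\tfrac12\langle A,\mathbb E[\theta\mid Z_u=z]-M_U\rangle,$$

and $\xi_u(z):=0$ on labels of probability zero. Given $A$, Hoeffding's lemma yields $\mathbb E\,e^{\xi(y-b)-\xi^2}\le1$ for every real $\xi$, where the expectation is over $\theta$ and the noise. By Jensen's inequality, the logarithm of the normalizing constant of $q_u^+$ has non-positive mean. Therefore

$$\mathbb E\log\frac{q_u^+(Z_u)}{q_u(Z_u)}\ge\mathbb E\big[\xi_u(Z_u)(y-b)-\xi_u(Z_u)^2\big]=\tfrac14\mathbb E\langle A,M_u-M_U\rangle^2\ge\frac{x_u}4 .\tag{7}$$

The last inequality uses orthogonality of martingale differences. Now (5) follows from (6), (7) and

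$$\sqrt{2^{u+1}x_u}-\gamma_ux_u/4\le2^{u+1}/\gamma_u=2\sqrt{\Gamma/n}.$$

**Step 5: Summing over rounds.** Play a solution of (5) in each round. To make the choice measurable, allow an arbitrarily small slack and take the first solution in an enumeration of finitely supported distributions with rational data. Such a solution exists because $G$ is continuous in $\omega$ uniformly over $\theta$.

For the true $\theta$, the logarithms at level $u$ telescope to at most $\log|\mathcal Z_u|$. Up to the slack, the regret is at most

$$n(U+1)\varrho\varepsilon+2U\sqrt{n\Gamma}+\sum_{u<U}\gamma_u2^{1-u}\Gamma=n(U+1)\varrho\varepsilon+4U\sqrt{n\Gamma}.\qquad∎$$

*Proof of Theorem 3.1.* For $\varepsilon>\varepsilon_n$ we have $\Gamma(\varepsilon)\le\min(n\varepsilon^2,n)$, so Theorem 3.6 gives $R_n^*\le\ell n\varepsilon$. Let $\varepsilon\downarrow\varepsilon_n$.

For $0<\varepsilon<\varepsilon_n$ we have $\Gamma(\varepsilon)\ge n\varepsilon^2$. If $n\varepsilon^2\ge\ell^9$, Lemma 3.3 and Theorem 3.4 give $R_n^*\ge n\varepsilon/\ell^7$. Otherwise $n\varepsilon/\ell^7\le\sqrt n/4$, and $R_n^*\ge n\varepsilon/\ell^7-\sqrt n$ is trivial.

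In this last case, suppose also that $\Theta=-\Theta$. Since $\Gamma(\varepsilon)>0$, some $\theta\in\Theta$ has $\|\theta\|>\varepsilon$. Offer two actions $\pm X\in\mathbb B$ with $\langle X,\theta\rangle=\Delta:=\min(\varepsilon,1/(2\sqrt n))$. The trajectories under $\pm\theta$ have KL-divergence $2n\Delta^2\le1/2$, hence total variation at most $1/2$. The average regret is then at least $n\Delta/2\ge n\varepsilon/\ell^7$. Let $\varepsilon\uparrow\varepsilon_n$. ∎

## 4 Applications

It remains to compute $\Gamma$. For sets with enough symmetry, factoring out a subspace does not help. The following lemma is proved in Appendix A.3.

**Lemma 4.1.** *Let $\dim\mathbb V=D$. Suppose that $\Theta$ is preserved by a compact group of orthogonal maps with no non-trivial invariant subspace. Then*

$$\frac{D\,H_0(4\varepsilon)}{32\log(2D)}\le\Gamma(\varepsilon)\le D\,H_0(\varepsilon).$$

*If $\Theta$ also contains the ball of radius $8\varepsilon$ of an $f$-dimensional subspace, then $\Gamma(\varepsilon)\ge Df/(64\log(2D))$.*

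### 4.1 Sparse vectors, group-sparse matrices, low-rank matrices and tensors

We use the model of [22]. It starts from a symmetric set $\mathcal U$ of unit vectors, with $Q(X):=\sup_{E\in\mathcal U}\langle X,E\rangle$ and dual norm $R$. A vector is $s$-succinct if it equals $\sum_{i\le s}a_iE_i$, where $E_i\in\mathcal U$ and $\sup_{E\in\mathcal U}\sum_i|\langle E,E_i\rangle|=1$. Its $R$-norm is then $\sum_i|a_i|$ [22, Lemma 3.2].

Let $\mathcal X_Q:=\{X:Q(X)\le1\}$, and let $\Theta_s$ consist of the vectors that are at most $s$-succinct and have $R(\theta)\le1$. We consider four models.

| Model | Units $\mathcal U$ | $D$ | $f$ |
|---|---|---|---|
| Entry-sparse, $s\le d$ | $\pm e_i$ | $d$ | $s$ |
| Group-sparse, $s\le d_1$ | $e_iv^\top$ | $d_1d_2$ | $sd_2$ |
| Low-rank, $s\le d_1\le d_2$ | $uv^\top$ | $d_1d_2$ | $sd_2$ |
| Tensor of fixed order $m\ge3$, $s\le d$ | $v_1\otimes\dots\otimes v_m$ | $d^m$ | $sd$ |

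**Corollary 4.2.** *In each of these models, if $D\ge2$ and $n\ge sDf$, then $R_n^*(\mathcal X_Q,\Theta_s)\approx\sqrt{Dfn}$.*

*Proof.* Each $\mathcal U$ contains an orthonormal basis, so $\mathbb B\subseteq\mathcal X_Q\subseteq\sqrt D\,\mathbb B$. Rounding the $s$ coefficients and the factors of the $s$ units gives $H_0(\varepsilon)=O(f\log(D/\varepsilon))$. Theorem 3.6 with $\varepsilon=(nD)^{-1/2}$ gives the upper bound.

For the lower bound, signed permutations of each index preserve $\Theta_s$ and act irreducibly. Consider the vectors supported on the first $s$ entries, the matrices supported on the first $s$ rows, or the tensors $\sum_{i\le s}e_i^{\otimes(m-1)}\otimes v_i$. They form an $f$-dimensional subspace of $s$-succinct vectors, by Cauchy–Schwarz in the tensor case. On this subspace $R\le\sqrt s\,\|\cdot\|$.

Lemma 4.1 thus gives $\Gamma(\varepsilon)\ge\Gamma_0:=Df/(64\log(2D))$ for $\varepsilon\le1/(8\sqrt s)$. The condition on $n$ permits $\varepsilon=\sqrt{\Gamma_0/n}$, so $\varepsilon_n\ge\sqrt{\Gamma_0/n}$. Apply Theorem 3.1. ∎

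### 4.2 Combinatorial supports

Let $\mathcal F$ be any non-empty family of subsets of $\{1,\dots,d\}$, such as the paths of a graph, the subtrees of a tree, or unions of overlapping groups. Let $\Theta_{\mathcal F}$ consist of the vectors in $\mathbb B\subseteq\mathbb R^d$ supported inside a member of $\mathcal F$. Define

$$k_j:=\min_{|T|\le j}\ \max_{S\in\mathcal F}|S\setminus T|,\qquad\kappa:=\max_j\,(j+1)k_j .$$

**Corollary 4.3.** *For every $\mathcal F$ and $n$, $\ R_n^*(\mathbb B,\Theta_{\mathcal F})\approx\min(n,\sqrt{\kappa n})$.*

*Proof.* Factoring out the coordinates in $T$ gives $H_j(\varepsilon)\le k_j\log(3(d+1)/\varepsilon)$ for $\varepsilon\le1$. Theorem 3.6 with $\varepsilon=n^{-1/2}$, together with the trivial bound $2n$, gives the upper bound.

Suppose $\kappa>0$ and let $j$ attain it. Choose disjoint blocks of size $k_j$ greedily, each inside a member of $\mathcal F$. This is possible while the union of the earlier blocks has size at most $j$, so the final union has size at least $j+1$. Apply Lemma 4.1 to the vectors of norm at most one supported on a single block. It gives $\Gamma(1/8)\ge\kappa/(64\log(2d))$, and Theorem 3.1 concludes. ∎

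*Remark.* Suppose that $k$ known entries are free, any $s$ further entries may be non-zero, and $k+s\le d/2$. Then $\kappa$ is of order $k^2+sd$. For $k=\sqrt d$ and $s=1$, the regret is $\sqrt{dn}$, while dimension times entropy gives $d^{3/4}\sqrt n$.

### 4.3 Function bases

Write $\theta\in L^2[0,1]$ in an orthonormal wavelet basis, with a block $\theta^{(u)}$ of $2^u$ coefficients at each level $u\ge0$. Fix $0<p<2$ and $\alpha$ with $\beta:=\alpha+\frac12-\frac1p>0$. The Besov body is

$$\Theta_{\alpha,p}:=\big\{\theta:\|\theta^{(u)}\|_p\le\sqrt{1-4^{-\beta}}\;2^{-u\beta}\text{ for all }u\big\}\subseteq\mathbb B .$$

**Corollary 4.4.** *Let $\zeta:=\max(2/\alpha,1/\beta)$. With constants depending on $\alpha$ and $p$,*

$$R_n^*(\mathbb B,\Theta_{\alpha,p})\approx n^{(\zeta+1)/(\zeta+2)}.$$

*Proof.* By Theorem 3.1, it suffices to show that $\Gamma(\varepsilon)$ equals $\varepsilon^{-\zeta}$ up to powers of $\log(1/\varepsilon)$, for small $\varepsilon$.

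Some level with size of order $\varepsilon^{-1/\beta}$ contains all its one-sparse vectors of norm at most $8\varepsilon$. Some level with size of order $\varepsilon^{-1/\alpha}$ contains its Euclidean ball of radius $8\varepsilon$. Lemma 4.1, applied to these two subsets, gives the lower estimate.

For the upper estimate, let $U$ be least with $2^{-U\beta}\le\varepsilon/2$. Discarding the levels $u\ge U$ costs at most $\varepsilon/2$. Put $\delta:=\varepsilon/(4U)$ and $a:=\alpha-\beta$. Keeping the $k$ largest entries of a vector $z$ leaves Euclidean error at most $(k+1)^{-a}\|z\|_p$. Hence level $u$ is within $\delta$ of a vector with at most

$$k_u:=\min\big(2^u,\lfloor(2^{-u\beta}/\delta)^{1/a}\rfloor\big)$$

non-zero entries. Given $j$, factor out the levels with $2^{u+1}\le j+1$ and cover the others by $\delta$-nets of such sparse vectors. This gives

$$(j+1)H_j(\varepsilon)\le\sum_{u<U}2^{u+1}k_u\log\big(3(2^u+1)/\delta\big).$$

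It remains to check that $xk_u\le\delta^{-\zeta}$ for $x=2^u$. For $x\le\delta^{-1/\alpha}$, use $k_u\le x$. For $x>\delta^{-1/\beta}$, we have $k_u=0$. In between, $x(x^{-\beta}/\delta)^{1/a}$ is monotone, with endpoint values $\delta^{-2/\alpha}$ and $\delta^{-1/\beta}$. ∎

## 5 Future Work

The main remaining problem is a characterization for one fixed action set, where Theorem 3.1 supplies only the upper bound. Our hard environment may offer exponentially many actions, so it would also be useful to know how (1) changes when their number is limited. Finally, the policy of Theorem 3.6 is not computationally efficient, and we have not optimized the powers of $\log n$.

# Supplementary Material

## A Proofs of the geometric lemmas

For $T\subseteq\Theta$ and a subspace $L$, let $\dim_\delta(T\mid L)$ be the least dimension of a subspace $L'$ with $T\subseteq L+L'+\delta\mathbb B$.

### A.1 Approximate dimensions add up

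**Lemma A.1.** *Let $\tau>0$, and let $W$ and $L_0\subseteq\dots\subseteq L_N$ be subspaces. For each $c$ in a subset $C$ of $\{1,\dots,N\}$, suppose that*

$$T_c\subseteq\Theta\cap(W+\tau\mathbb B)\cap(L_c+\delta_c\mathbb B),\qquad0\le\delta_c\le\varepsilon-2\tau .$$

*Then*

$$\sum_{c\in C}\dim_{\delta_c+4\tau}(T_c\mid L_{c-1})\le\frac\varepsilon\tau\log(1+\tau^{-2})\dim W .$$

*Proof.* On $W$, define the positive quadratic forms $q_c(x):=\operatorname{dist}(x,L_c)^2+\tau^2\|x\|^2$. They decrease with $c$, and $\det q_0/\det q_N\le(1+\tau^{-2})^{\dim W}$.

Fix $c\in C$ and diagonalize $q_{c-1}$ relative to $q_c$. All eigenvalues are at least one. Let $W_c$ be the span of the eigenvectors with eigenvalue above $(1+\tau/\varepsilon)^2$. Since $2\log(1+x)\ge x$ on $[0,1]$,

$$\log(\det q_{c-1}/\det q_c)\ge(\tau/\varepsilon)\dim W_c .\tag{8}$$

Take $\theta\in T_c$ and let $x$ be its orthogonal projection onto $W$. Then $\|x\|\le1$ and $\|\theta-x\|\le\tau$, so $\sqrt{q_c(x)}\le\delta_c+2\tau$. Write $x=x'+x''$, with $x'\in W_c$ and $x''$ in the span of the other eigenvectors. This splitting is $q_c$-orthogonal, so

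$$\operatorname{dist}(\theta,L_{c-1}+W_c)\le\tau+\sqrt{q_{c-1}(x'')}\le\tau+(1+\tau/\varepsilon)(\delta_c+2\tau)\le\delta_c+4\tau .$$

Thus $\dim W_c\ge\dim_{\delta_c+4\tau}(T_c\mid L_{c-1})$. Sum (8) over $c\in C$. ∎

### A.2 Proof of Lemma 3.3

The hypothesis gives $n^{-1/2}\le\varepsilon<1$. Put $\tau:=\varepsilon/\ell$. Then $\tau^{-2}\le n$, so the right side of Lemma A.1 is at most $\ell^2\dim W$. Let $d:=\dim_{\varepsilon/8}(\Theta\mid\{0\})$, which is finite by compactness.

**Case 1: $d\ge n\varepsilon^2/\ell^5$.** Set $J:=d$. Choose $\theta_1,\dots,\theta_J\in\Theta$ successively, each at distance more than $\varepsilon/8$ from the span of its predecessors. Use the uniform distribution, a single group, and $h:=1$. Items 1 and 2 hold because $J\ge n\varepsilon^2/\ell^5\ge\ell^4$.

Apply Lemma A.1 to singletons, with $L_c:=\operatorname{span}(\theta_1,\dots,\theta_c)$ and $\delta_c=0$. Since $4\tau<\varepsilon/8$, at most $\ell^2\dim W$ of the points lie within $\tau$ of $W$. The mass in item 3 is therefore at most $e/\ell\le1/10$.

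**Case 2: $d<n\varepsilon^2/\ell^5$.** Choose $j$ such that $k:=H_j(\varepsilon)$ satisfies $(j+1)k\ge n\varepsilon^2$. Since $H_d(\varepsilon)=0$, we have $j+1\le d$, and hence $k\ge\ell^5$.

*Extracting one group.* Let $L$ be any subspace with $\dim L\le j$. Take a maximal set $T\subseteq\Theta$ with $\operatorname{dist}(\theta-\theta',L)>\varepsilon$ for distinct members. It is finite, and $\Theta\subseteq L+T+\varepsilon\mathbb B$, so $|T|\ge e^k$.

Start from $\delta:=\varepsilon/8$, and write $p:=\dim_\delta(T\mid L)$ for the current pair $(T,\delta)$. Initially $p\le d\le n$. Whenever some $T'\subseteq T$ satisfies

$$|T'|\ge e^{-k/\ell}|T|\quad\text{and}\quad\dim_{\delta+4\tau}(T'\mid L)<p/2,\tag{9}$$

replace $(T,\delta)$ by $(T',\delta+4\tau)$. Each replacement more than halves $p$, so there are at most $1+\log_2n\le\ell/32$ of them. At the end, no subset satisfies (9), $|T|\ge e^{k/2}$, and $\delta\le\varepsilon/4$.

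Choose $L^+\supseteq L$ with $\dim L^+=\dim L+p$ and $T\subseteq L^++\delta\mathbb B$. The projections of the points of $T$ onto $L^+\cap L^\perp$ lie in $\mathbb B$ and are more than $\varepsilon/2$ apart. Comparing volumes gives $e^{k/2}\le(5/\varepsilon)^p\le(5\sqrt n)^p$. Therefore $p\ge k/\ell$.

*Assembling the prior.* Start from $L_0:=\{0\}$. While $\dim L_{c-1}\le j$, run the extraction with $L=L_{c-1}$ and call its output $(T_c,\delta_c,p_c,L_c)$. The process ends after $N$ groups, with

$$J:=\dim L_N=\sum_cp_c\ge j+1 .$$

Let $\mathcal G_c$ index the points of $T_c$, and spread the mass $w_c:=p_c/J$ uniformly over it. Put $h:=k/(2\ell)\ge\ell^4/2$. Then $n\varepsilon^2\le Jk=2\ell Jh$, $\ N\le J\ell/k\le J/\ell^4$, and $w_c\ge h/J$. This is item 1. Item 2 holds with the subspace $L_N$.

For item 3, fix $W$ with $\dim W\le J/\ell^3$ and put $T_c':=T_c\cap(W+\tau\mathbb B)$. Call $c$ heavy if $|T_c'|\ge e^{-2h}|T_c|$. For heavy $c$, the failure of (9) gives $\dim_{\delta_c+4\tau}(T_c'\mid L_{c-1})\ge p_c/2$. By Lemma A.1,

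$$\sum_{c\text{ heavy}}w_c\le\frac{2\ell^2\dim W}J\le\frac2\ell .$$

The heavy groups thus have total $\nu$-mass at most $4/\ell$. In the other groups, the points near $W$ have total $\nu$-mass at most $e^he^{-2h}$. The sum is below $1/10$. ∎

### A.3 Proof of Lemma 4.1

The upper bound holds because $H_j\le H_0$, and $H_j=0$ for $j\ge D$.

For the lower bound, let $L$ and $F$ attain $H_j(\varepsilon)$ with $j=\lfloor D/2\rfloor$, and let $\Pi$ project onto $L^\perp$. For a Haar-distributed group element $g$, the operator $\mathbb E\,g^\top\Pi g$ is symmetric and commutes with the group. Its eigenspaces are invariant, so it equals $aI$. Taking traces gives $a\ge1/2$. By the matrix Chernoff bound, there are $b:=\lfloor16\log D\rfloor+1$ group elements with

$$\sum_{i\le b}g_i^\top\Pi g_i\succeq(b/4)I .$$

Assign to $\theta\in\Theta$ a list of $b$ members of $F$ that cover $g_1\theta,\dots,g_b\theta$ modulo $L$. Two parameters with the same list satisfy $\|\Pi g_i(\theta-\theta')\|\le2\varepsilon$ for all $i$, and hence $\|\theta-\theta'\|\le4\varepsilon$. Thus $H_0(4\varepsilon)\le bH_j(\varepsilon)$. Now use $j+1\ge D/2$ and $b\le16\log(2D)$.

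For the last statement, comparing volumes gives $H_0(4\varepsilon)\ge f\log2\ge f/2$. ∎

## B Proof of Claim 3.5

All expectations here are under $\mathbb E_0$. Put $x_{t,i}:=\langle A_t,\theta_i\rangle\in[-1,1]$. Round $t$ multiplies the weight of index $i$ by $r(x_{t,i},y_t)$, which has conditional mean one. Hence $1-\mathbb E_0|\nu_t|$ is the expected weight deleted up to round $t$, each index being counted at its moment of deletion. We show that each rule contributes at most $1/10$. Item 1 of Assumption 3.2 gives $nv\le\ell^5h$.

**Rule (a).** Let $\phi(z):=z\log z-z+1\ge0$. Consider $\sum_i\mu_i\phi(\Lambda_t(\theta_i))$, with each ratio frozen when its index is deleted. This sum starts at zero. By (2) and (3), its conditional expected increase in round $t$ is

$$\tfrac12\sum_i\nu_{t,i}x_{t,i}^2\le\tfrac12\ell^{-6}v .$$

For $z\ge e$ we have $\phi(z)\ge\frac13z\log z$. An index deleted by (a) therefore contributes at least $h/3$ times its weight. The expected deleted weight is at most $3nv/(2h\ell^6)\le3/(2\ell)\le1/10$.

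**Rule (b).** For each group, define the martingale

$$Y_{t,c}:=\sum_{u<t}\sum_{i\in\mathcal G_c}\nu_{u,i}\big(r(x_{u,i},y_u)-1\big).$$

During the deletions of round $t$, the live weight of $\mathcal G_c$ is at most $w_c+Y_{t,c}$. If (b) deletes the group, then $Y_{t,c}>w_c$. The deleted weight is then at most $2Y_{t,c}^2/w_c$, and the martingale stays constant afterwards.

Use (2), the inequality $e^z-1\le z+z^2$ for $|z|\le1$, and the first condition in (3). The conditional variance of the increment in round $t$ is

$$\sum_{i,i'\in\mathcal G_c}\nu_{t,i}\nu_{t,i'}(e^{x_{t,i}x_{t,i'}}-1)\le\Big(\sum_{i\in\mathcal G_c}\nu_{t,i}x_{t,i}^2\Big)^2 .$$

By the second condition in (3), these variances sum over $c$ to at most $\ell^{-12}v^2$. Since $w_c\ge h/J$, the expected deleted weight is at most

$$\frac{2J}h\sum_c\mathbb E_0Y_{n,c}^2\le\frac{2Jnv^2}{h\ell^{12}}\le\frac{2\varepsilon^2}{\ell^7}\le\frac1{10}.$$

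**Rule (c).** Track $\Phi:=\log\det(I+S/v)\ge0$. A weight update preserves the conditional mean of $S$, so by concavity it does not increase $\mathbb E_0\Phi$. No deletion increases $\Phi$. When (c) deletes an index of weight $w$, the determinant is multiplied by

$$1-w\,\theta_i^\top(vI+S)^{-1}\theta_i\le e^{-w\ell J}.$$

The expected weight deleted by (c) is therefore at most $\Phi_0/(\ell J)$, where $\Phi_0$ is the initial value.

Split the initial $S$ along the subspace of item 2 and its orthogonal complement. The first diagonal block has dimension $J$ and trace at most $1$. The second has trace at most $\varepsilon^2$. Fischer's determinant inequality and concavity of the logarithm give

$$\Phi_0\le J\log\Big(1+\frac1{Jv}\Big)+\frac{\varepsilon^2}v\le J\big(\log(1+n)+1\big)\le\frac{\ell J}{10}.$$

Adding the three contributions proves the claim. ∎
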